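# Finite-Dimensional Stability Criteria for Time-Delay Systems with a Random Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear retarded systems with finitely many constant delays are considered under random switching among finitely many modes. For dwell times made of a fixed part and an exponential part, stochastic stability is proved equivalent to the feasibility, at some finite order, of explicit coupled linear matrix inequalities (LMIs). Without delay, these reduce to the criterion of Xiong, Lam, Shu and Mao. A second necessary and sufficient condition is a single LMI whose size is known in advance and does not grow near the stability boundary. It extends to arbitrary semi-Markov switching when combined with a necessary integrability condition on each subsystem, which then enters the size. A complexity bound is proved for fixed-plus-exponential switching with commensurate time parameters and bounded normalized gains and rates.

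**Index Terms**—Dwell time, linear matrix inequalities, random switching, stochastic stability, time delay.

## I. Introduction

A randomly switched system runs one of finitely many subsystems at a time, and a stochastic process selects the active one. Without delay, the mean-square stability of such linear systems is well understood. Under Markovian switching it is equivalent to a set of coupled LMIs [2]. Xiong, Lam, Shu and Mao [1] extended this equivalence to dwell times with a fixed part and an exponential part, and named time-delay systems as a direction for further work. Exact delay-free criteria for semi-Markov and Markov regenerative switching are given in [3]–[5].

With delay, finite-dimensional criteria such as those in [6] are only sufficient, while the exact criteria are infinite-dimensional. Sadeghpour, Breda and Orosz [7] characterize second-moment stability by tensor products of solution operators, for a delay redrawn at equally spaced instants, and then discretize. The recent work [8, Sec. 5.7] treats Markovian switching and obtains a converse Lyapunov theorem with a quadratic form on the whole history. Finite necessary and sufficient tests exist for delay systems without switching [9], [10]. To our knowledge, none was available for general linear systems with both delays and random switching.

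This paper proves three results for systems with finitely many modes and constant delays.

1. For the signals of [1], stability is equivalent to the feasibility of explicit coupled LMIs of some order, and an order that suffices is given (Theorem 1). The delay-free case is [1, Theorem 1].
2. For the same signals, stability is equivalent to one LMI whose size depends only on the dimensions, the matrix norms, a bound on the delays and the largest fixed dwell time. A version holds for every semi-Markov signal, with an additional necessary integrability condition that enters the size (Theorem 2).
3. For the signals of [1] with commensurate delays and fixed dwell times, and bounded normalized gains and rates, the cost of the second test is polynomial in the dimensions, the number of time units involved and the logarithm of the inverse stability margin (Theorem 3).

Compared with [1]–[5], the subsystems may have delays. Compared with [7], [8], the conditions are finite-dimensional and leave no discretization error. Several tools are borrowed. Padé approximation was combined with a small-gain argument for time-invariant systems in [11]. Sampling at regeneration times follows [5], and the second-moment operator is of the type used in [7]. Its reduction to a characteristic matrix is in the spirit of [12].

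*Notation:* $\|\cdot\|$ is the Euclidean norm, the supremum norm or an induced norm. For symmetric matrices, $X>0$ means positive definite. We write $\mathcal C=C([-h,0],\mathbb R^n)$, $x_t(\theta)=x(t+\theta)$ and $t^+=\max(t,0)$. The expectation of $Z$ over an event $F$ is $\mathrm E\{Z;F\}$. The letter $C$ denotes finite constants that may change from line to line.

## II. Problem Formulation

Consider the system

$$\dot x(t)=\sum_{l=0}^{q}A_{r(t),l}\,x(t-h_l),\qquad x_0=\varphi\in\mathcal C, \tag{1}$$

where $r(t)\in\mathcal M=\{1,\dots,m\}$, $0=h_0<\dots<h_q\le h$ and $h>0$. Mode-dependent delays are obtained by setting some matrices to zero. Put

$$a_l=\max_i\|A_{i,l}\|,\qquad a=\sum_l a_l,\qquad b=\sum_l a_lh_l .$$

Delays with $a_l=0$ are discarded, so $b=0$ only if $q=0$.

The signal is *semi-Markov*, with switching instants $0=t_0<t_1<\cdots$. This means that, given the past up to $t_k$ and $r(t_k)=i$, the dwell time $\tau_i\in(0,\infty)$ and the next mode have a joint law depending only on $i$. We write $\mathrm E_i$ for the expectation when $r(0)=i$, and $\mathcal F_t$ for the past up to time $t$. Since $\Pr\{t_k<t\}\le e^t(\max_i\mathrm Ee^{-\tau_i})^k$, the number of switches in a bounded interval has finite mean.

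The signals of [1] will be called *fixed-plus-exponential* (FE). For them $\tau_i=d_i+\eta_i$, where $d_i\ge0$ and $\eta_i$ is exponential with rate $v_i=-\pi_{ii}=\sum_{j\ne i}\pi_{ij}>0$. Independently of $\eta_i$, the next mode is $j\neq i$ with probability $\pi_{ij}/v_i$. Let $d=\max_id_i$.

An FE signal is *locked* during the fixed part and *free* during the exponential part. Let $\mathrm E_i^\circ$ refer to the signal that starts free in mode $i$. A signal with remaining locked time $\ell\le d_i$ evolves as the free one conditioned on $t_1>\ell$. Hence, for every nonnegative functional $Z$,

$$\mathrm E\{Z(r(u+\cdot))\mid\mathcal F_u\}\le e^{v_id_i}\,\mathrm E_i^\circ\{Z(r)\}\quad\text{on }\{r(u)=i\}. \tag{2}$$

**Definition 1.** System (1) is *stochastically stable* if $\mathrm E_i\int_0^\infty\|x(t)\|^2dt<\infty$ for all $\varphi\in\mathcal C$ and $i\in\mathcal M$.

Let $K(t,u)$ be the fundamental matrix of (1), with $K(u,u)=I$ and $K(t,u)=0$ for $t<u$. Let $K_i(t)$ be that of subsystem $i$ alone. If $x$ vanishes for $t<0$ and an input $w$ is added to (1), then

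$$x(t)=K(t,0)x(0)+\int_0^tK(t,u)w(u)\,du. \tag{3}$$

An initial function acts as the input $\psi(t)=\sum_{l:h_l>t}A_{r(t),l}\varphi(t-h_l)$, which is bounded by $a\|\varphi\|$ and vanishes for $t>h$.

Every solution of (1) satisfies

$$\|x_t\|\le e^{a(t-u)}\|x_u\|\quad(t\ge u),\qquad \|x(t)\|^2\le C\int_{t-2h}^t\|x(u)\|^2du\quad(t\ge h). \tag{4}$$

The first bound is Gronwall's inequality. For the second, average $\|x(t)\|\le\|x(u)\|+\int_u^t\|\dot x\|$ over $u\in[t-h,t]$.

## III. Stability Analysis

After a preliminary lemma, system (1) is compared with a delay-free system, which gives the coupled LMIs. Its second moments are then encoded in one analytic function, which gives the criterion of fixed size.

**Lemma 1.** If (1) is stochastically stable, then

$$I_i:=\int_0^\infty\Pr\{\tau_i>t\}\,\|K_i(t)\|^2dt<\infty,\qquad i\in\mathcal M. \tag{5}$$

For an FE signal, $\mathrm E_i$ may be replaced by $\mathrm E_i^\circ$ in Definition 1, and stability implies

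$$\kappa_*:=\max_i\max_{\|z\|=1}e^{v_id_i}\,\mathrm E_i^\circ\int_0^\infty\|K(t,0)z\|^2dt<\infty .$$

*Proof.* The uniform boundedness principle, applied over finite horizons, gives $\mathrm E_i\int_0^\infty\|x\|^2\le C\|\varphi\|^2$. By (3), the solutions with initial functions $(1+k\theta)^+z$ converge to $K(t,0)z$ as $k\to\infty$. Fatou's lemma gives $\mathrm E_i\int_0^\infty\|K(t,0)z\|^2dt<\infty$. Since $K(t,0)=K_i(t)$ for $t<t_1$, (5) follows.

Now let an FE signal start free in mode $i$. Conditioned on $t_1>d_i$, it has the law underlying $\mathrm E_i$. If $t_1\le d_i$, the state is bounded by $e^{ad}\|\varphi\|$ until $t_1$, when a full dwell time begins. Thus $\mathrm E_i^\circ\int_0^\infty\|x\|^2\le C\|\varphi\|^2$, and Fatou's lemma gives $\kappa_*<\infty$. Conversely, finiteness under $\mathrm E_i^\circ$ implies finiteness under $\mathrm E_i$ by (2). ∎

### A. A Delay-Free Auxiliary System

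In this subsection and the next, the signal is FE. For $N\ge1$, the diagonal Padé approximant of $e^{-s}$ is

$$G(s)=\frac{D(-s)}{D(s)},\qquad D(s)=\sum_{k=0}^N\frac{(2N-k)!\,N!}{(2N)!\,k!\,(N-k)!}\,s^k .$$

For each $l\ge1$, replace $x(t-h_l)$ in (1) by the output of a minimal realization of $G(h_ls)I$ driven by $x$. Stacking $x$ and the filter states gives

$$\dot\xi=\hat A_{r(t)}\xi,\qquad \xi\in\mathbb R^{n(1+qN)},\qquad x=B^T\xi,\qquad B=[I\ \ 0]^T. \tag{6}$$

Let $G_lz$ be the response of the $l$th filter, started at rest, to a signal $z$ that vanishes for $t<0$. Put $W_lz=z(\cdot-h_l)-G_lz$. For a fixed initial mode $i$ and a finite horizon $T$, write

$$\|z\|_\alpha^2=\mathrm E_i^\circ\int_0^Te^{-2\alpha t}\|z(t)\|^2dt .$$

**Lemma 2.** Let $\mathcal K(t,u)$ be either $K(t,u)$ or $B^T\hat K(t,u)B$, where $\hat K$ is the transition matrix of (6). Suppose that

$$e^{v_jd_j}\,\mathrm E_j^\circ\int_0^\infty\|\mathcal K(t,0)z\|^2dt\le\kappa\|z\|^2\quad\text{for all } j,z .$$

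Then, for $\alpha>0$ and every adapted input $w$,

$$\Big\|\mathcal K(\cdot,0)z+\int_0^{\cdot}\mathcal K(\cdot,u)w(u)\,du\Big\|_\alpha\le\sqrt\kappa\,\|z\|+\sqrt{\frac{\kappa}{2\alpha}}\,\|w\|_\alpha .$$

*Proof.* The first term is bounded by assumption. By the Cauchy–Schwarz inequality,

$$e^{-2\alpha t}\Big\|\int_0^t\mathcal K(t,u)w(u)\,du\Big\|^2\le\frac1{2\alpha}\int_0^te^{-2\alpha u}\|\mathcal K(t,u)w(u)\|^2du .$$

Integrate in $t$ and exchange the integrals. By (2), the conditional expectation of $\int_u^\infty\|\mathcal K(t,u)w(u)\|^2dt$ given $\mathcal F_u$ is at most $\kappa\|w(u)\|^2$. ∎

For $P=(P_1,\dots,P_m)$, define

$$R_i(P)=\hat A_i^TP_i+P_i\hat A_i+\pi_{ii}P_i+\sum_{j\ne i}\pi_{ij}e^{\hat A_j^Td_j}P_je^{\hat A_jd_j},$$

$$Q_i=BB^T+\sum_{j\ne i}\pi_{ij}\int_0^{d_j}e^{\hat A_j^Tt}BB^Te^{\hat A_jt}dt .$$

The next lemma is a quantitative form of [1, Theorem 1].

**Lemma 3.** The following hold for system (6).

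(a) If $P_i>0$ and $R_i(P)+Q_i<0$ for all $i$, then $\mathrm E_i^\circ\int_0^\infty\|x\|^2\le\xi(0)^TP_i\xi(0)$.

(b) Suppose $\mathrm E_i^\circ\int_0^\infty\|\xi\|^2<\infty$ for all $i$ and $\xi(0)$. Define $P^0$ by $\xi(0)^TP_i^0\xi(0)=\mathrm E_i^\circ\int_0^\infty\|x\|^2$. Then the inequalities in (a) have solutions arbitrarily close to $P^0$.

*Proof.* Let $t'=t_1+d_{r(t_1)}$ and $F_i=\hat A_i-\frac{v_i}2I$. For $P_j\ge0$, conditioning on $t_1$ and $r(t_1)$ gives

$$\mathrm E_i^\circ\Big\{\int_0^{t'}\|x\|^2+\xi(t')^TP_{r(t')}\xi(t')\Big\}=\xi(0)^T\Big[\int_0^\infty e^{F_i^Tt}S_ie^{F_it}dt\Big]\xi(0), \tag{7}$$

where $S_i=R_i(P)+Q_i-F_i^TP_i-P_iF_i\ge0$.

In (a), $S_i\le-F_i^TP_i-P_iF_i$, so the bracket is at most $P_i$. Iterating over successive switches proves the claim.

In (b), take $P=P^0$. The left side of (7) is then $\xi(0)^TP_i^0\xi(0)$, so the bracket equals $P_i^0$. Hence $e^{F_i^Tu}P_i^0e^{F_iu}=\int_u^\infty e^{F_i^Tt}S_ie^{F_it}dt$, and differentiation at $u=0$ gives $R_i(P^0)+Q_i=0$. The same argument with $I$ in place of $BB^T$ gives $\bar P_i>0$ with $R_i(\bar P)\le-I$. Take $P^0+\epsilon\bar P$ with small $\epsilon>0$. ∎

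### B. Coupled Linear Matrix Inequalities

**Theorem 1.** Let the signal be FE and put $c=4ab(1+2b)$. System (1) is stochastically stable if and only if, for some $N\ge1$, there exist matrices $P_i>0$ such that

$$R_i(P)+Q_i<0,\qquad c\,e^{v_id_i}B^TP_iB<(N+1)I \tag{8}$$

for all $i\in\mathcal M$. If (1) is stochastically stable, then (8) is feasible for every $N\ge1$ with

$$N+1>9c(1+2b)\,\kappa_*\max_ie^{v_id_i}. \tag{9}$$

*Proof.* If $q=0$, then $c=0$ and (6) coincides with (1), so Lemmas 1 and 3 give the result. Let $q\ge1$ and set

$$\delta=\frac{2ab}{N+1},\qquad\alpha=\frac{\delta}{1+2b},\qquad\text{so that}\qquad 2\delta\sqrt{\frac\kappa{2\alpha}}=\sqrt{\frac{c\kappa}{N+1}}\quad(\kappa\ge0). \tag{10}$$

Given a solution of (1) or (6), put $z(t)=e^{\alpha t}x(t)$ for $t\ge0$ and $z(t)=0$ for $t<0$. Then

$$\|z\|_\alpha=\|x\|_0<\infty,\qquad \|z(\cdot-h_l)\|_\alpha\le e^{-\alpha h_l}\|x\|_0 .$$

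In particular, $(e^{\alpha h_l}-1)\|z(\cdot-h_l)\|_\alpha\le\alpha h_l\|x\|_0$. All constants below are independent of $T$.

($\Leftarrow$) Let $x$ solve (1). Then

$$\dot z=\alpha z+\sum_{l\ge0}e^{\alpha h_l}A_{r,l}z(t-h_l)+e^{\alpha t}\psi,$$

so $\|\dot z\|_\alpha\le(\alpha+a)\|x\|_0+C$. Rewrite this equation as

$$\dot z=A_{r,0}z+\sum_{l\ge1}A_{r,l}G_lz+w,$$

$$w=\alpha z+e^{\alpha t}\psi+\sum_{l\ge1}A_{r,l}\big[(e^{\alpha h_l}-1)z(t-h_l)+W_lz\big].$$

Thus $z$ is the output of (6) with initial state $B\varphi(0)$ and added input $Bw$. Lemma 6 (see Appendix) and $N\ge1$ give

$$\|w\|_\alpha\le\Big[\alpha+\alpha b+\frac{2b(\alpha+a)}{N+1}\Big]\|x\|_0+C\le2\delta\|x\|_0+C .$$

By Lemma 3(a), Lemma 2 applies to (6) with $\kappa=\max_ie^{v_id_i}\|B^TP_iB\|$. With (10), it yields

$$\|x\|_0\le\sqrt{\frac{c\kappa}{N+1}}\,\|x\|_0+C .$$

The square root is less than one by (8), so $\|x\|_0$ is bounded as $T\to\infty$. Stability follows from Lemma 1.

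($\Rightarrow$) Let $N$ satisfy (9). Let $x$ now be the output of (6), extended by zero to $t<0$. The filter outputs are $G_lx+\psi_l$, where the free responses $\psi_l$ decay exponentially. Below, $C_0$ denotes constants that vanish when the filters start at rest.

Lemma 6 gives $\|\dot x\|_0\le a\|x\|_0+C_0$. Using that lemma again, with $\sum_la_l\sqrt{h_l}\le\sqrt{ab}$, we get

$$\sum_{l\ge1}a_l\|W_lx\|_0\le\delta\|x\|_0+\sqrt{2\delta}\,\|x(0)\|+C_0 .$$

The function $z$ solves the delay equation (1) with the added input

$$w=\alpha z+\sum_{l\ge1}A_{r,l}\big[(e^{\alpha h_l}-1)z(t-h_l)+e^{\alpha t}(\psi_l-W_lx)\big].$$

Therefore $\|w\|_\alpha\le2\delta\|x\|_0+\sqrt{2\delta}\,\|x(0)\|+C_0$. Apply (3) and Lemma 2 with $\kappa=\kappa_*$. By (9) and (10),

$$\|x\|_0\le\tfrac13\|x\|_0+2\sqrt{(1+2b)\kappa_*}\,\|x(0)\|+C_0 .$$

Letting $T\to\infty$ shows that $x$ has finite expected energy. So does $\xi$, because the filters are stable. Taking the filters at rest gives $B^TP_i^0B\le9(1+2b)\kappa_*I$. By (9), $P^0$ satisfies the second inequality in (8), and Lemma 3(b) completes the proof. ∎

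**Remark 1.** For $q=0$, the second inequality in (8) holds trivially, and $Q_i$ can be removed by scaling $P$. What remains is the condition of [1, Theorem 1]. With delay, infeasibility at one order does not prove instability. The next two subsections give a criterion without this limitation.

### C. A Characteristic Function for the Second Moments

Two settings are treated together. In both, $\sigma_0=0$.

- *FE setting:* $\bar{\mathrm E}_i=\mathrm E_i^\circ$, and $\sigma_{k+1}$ is the first instant $t\ge\sigma_k+h$ at which the signal is free.
- *General setting:* the signal is any semi-Markov signal for which (5) holds, $\bar{\mathrm E}_i=\mathrm E_i$, and $\sigma_{k+1}$ is the first switching instant $t\ge\sigma_k+h$.

In either setting, given the past up to $\sigma_k$ and $r(\sigma_k)=j$, the signal restarts with the law underlying $\bar{\mathrm E}_j$. Write $\sigma=\sigma_1$ and

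$$\Gamma(t)=\sup_{\|\varphi\|\le1}\|x(t)\|,\qquad\bar\Gamma=\sup_{\sigma-2h\le t\le\sigma}\Gamma(t).$$

**Lemma 4.** In both settings, $\bar{\mathrm E}_i\int_0^\sigma\Gamma^2<\infty$, and there is $\beta\ge1$ with $\bar{\mathrm E}_i\bar\Gamma^2\le\beta$ for all $i$. In the FE setting, any $\beta\ge e^{2a(h+d)}$ will do.

*Proof.* In the FE setting $\sigma\le h+d$, so (4) applies.

In the general setting, let $\Gamma_j$ be the analogue of $\Gamma$ for subsystem $j$ alone. By (3),

$$\Gamma_j(t)\le\|K_j(t)\|+a\int_0^h\|K_j(t-u)\|\,du .$$

Since $\Pr\{\tau_j>t\}$ is nonincreasing, Minkowski's inequality gives $\mathrm E\int_0^{\tau_j}\Gamma_j^2\le(1+ah)^2I_j$. The interval $[0,\sigma)$ consists of the dwell intervals that begin before $h$. Hence

$$\mathrm E_i\int_0^\sigma\Gamma^2\le e^{2ah}(1+ah)^2\,\big(\max_jI_j\big)\,\mathrm E_i\#\{k:t_k<h\}<\infty .$$

Finally, $\bar\Gamma^2\le C(1+\int_0^\sigma\Gamma^2)$ by (4). ∎

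Let $\mathcal X$ be the space of $m$-tuples of continuous kernels $X_i:[-h,0]^2\to\mathbb R^{n\times n}$, with norm $\sum_i\max\|X_i(\theta,\theta')\|$. For bounded operators $\Phi,\Phi'$ on $\mathcal C$, let $\Phi\otimes\Phi'$ apply $\Phi$ to the columns of a kernel in the variable $\theta$, and $\Phi'$ to its rows in the variable $\theta'$. Its norm is at most $\|\Phi\|\|\Phi'\|$.

With $\Phi:\varphi\mapsto x_\sigma$, define the operator

$$(\mathcal TX)_j=\sum_i\bar{\mathrm E}_i\{(\Phi\otimes\Phi)X_i;\ r(\sigma)=j\}.$$

Then $\|\mathcal T\|\le\beta$. Suppose the only nonzero component of $X$ is $X_i=\varphi(\theta)\tilde\varphi(\theta')^T$, and let $x,\tilde x$ be the solutions with initial functions $\varphi,\tilde\varphi$. The restart property gives

$$(\mathcal T^kX)_j(\theta,\theta')=\bar{\mathrm E}_i\{x(\sigma_k+\theta)\tilde x(\sigma_k+\theta')^T;\ r(\sigma_k)=j\}. \tag{11}$$

Fix the integers

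$$J=\max\{1,\lceil4ah\beta\rceil\},\qquad n_0=mn^2(J+1)^2,\qquad\nu=\lceil n_0\log_2(1+12\beta)\rceil. \tag{12}$$

Divide $[-h,0]$ into $J$ equal parts. Let $\mathcal S:\mathcal X\to\mathbb R^{n_0}$ sample kernels on the resulting grid, and let $\mathcal I$ be piecewise bilinear interpolation. Give $\mathbb R^{n_0}$ the norm $\|\mathcal I\,\cdot\|$, so that $\|\mathcal S\|=\|\mathcal I\|=1$ and $\mathcal S\mathcal I=I$. For small complex $\zeta$, define

$$H_k=\mathcal S\mathcal T^k\mathcal I,\qquad H(\zeta)=\sum_{k\ge0}H_k\zeta^k,\qquad f(\zeta)=\frac1{\det H(\zeta)}. \tag{13}$$

By (11), the entries of $H_k$ are second moments of sampled solutions whose initial functions are nodal basis functions. Put $\rho=\limsup_k\|H_k\|^{1/k}$.

**Lemma 5.** In both settings the following hold.

(a) The function $f$ extends analytically to $|\zeta|<4$, with $f(0)=1$ and $|f|\le2^\nu$ on $|\zeta|\le3$.

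(b) It has no zero in $|\zeta|<\min(4,1/\rho)$. If $\rho>1/4$, then $f(1/\rho)=0$.

(c) System (1) is stochastically stable if and only if $\rho<1$.

*Proof.* (a) Let $\mathcal P$ be piecewise linear interpolation on $\mathcal C$, so that $\mathcal I\mathcal S=\mathcal P\otimes\mathcal P$ componentwise. Because $\sigma\ge h$, the function $x_\sigma$ is Lipschitz with constant $a\bar\Gamma\|\varphi\|$. Hence

$$\|(I-\mathcal P)\Phi\|\le\frac{ah}{2J}\,\bar\Gamma. \tag{14}$$

Let $\mathcal R=(I-\mathcal I\mathcal S)\mathcal T$. From $I-\mathcal P\otimes\mathcal P=(I-\mathcal P)\otimes I+\mathcal P\otimes(I-\mathcal P)$ we obtain $\|\mathcal R\|\le ah\beta/J\le1/4$. The matrix

$$\Delta(\zeta)=I-\zeta\,\mathcal S\mathcal T(I-\zeta\mathcal R)^{-1}\mathcal I$$

is therefore analytic for $|\zeta|<4$. Here real spaces are complexified with the norm $\max_\vartheta\|\mathrm{Re}(e^{\mathrm i\vartheta}\,\cdot)\|$, which preserves the norms of real operators.

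For small $\zeta$ and $X\in\mathcal X$, let $U=\sum_k\zeta^k\mathcal T^kX$, so that $U=X+\zeta\mathcal TU$. Applying $I-\mathcal I\mathcal S$ gives

$$U=(I-\zeta\mathcal R)^{-1}\big[\mathcal I\mathcal SU+(I-\mathcal I\mathcal S)X\big].$$

Substitute this into the right side of $\mathcal SU=\mathcal SX+\zeta\mathcal S\mathcal TU$ to get

$$\Delta(\zeta)\sum_k\zeta^k\mathcal S\mathcal T^kX=\mathcal SX+\zeta\,\mathcal S\mathcal T(I-\zeta\mathcal R)^{-1}(I-\mathcal I\mathcal S)X. \tag{15}$$

For $X$ in the range of $\mathcal I$, this reads $\Delta H=I$. Thus $f=\det\Delta$. For $|\zeta|\le3$ we have $\|\Delta(\zeta)\|\le1+12\beta$, so $|f|\le(1+12\beta)^{n_0}\le2^\nu$.

(b) The identity $\Delta H=I$ persists for $|\zeta|<\min(4,1/\rho)$, which proves the first claim.

Let $m_k$ be the sum of $\bar{\mathrm E}_i\|x(\sigma_k+\theta)\|^2$ over all modes $i$, all nodes $\theta$ and all nodal basis functions $\varphi$. By (11), $m_k$ is the sum of a fixed set of entries of $H_k$. By the Cauchy–Schwarz inequality, it bounds the modulus of every entry. So $\sum m_k\zeta^k$ has nonnegative coefficients and radius of convergence $1/\rho$.

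By Pringsheim's theorem, this series is singular at $\zeta=1/\rho$. If $\rho>1/4$ and $f(1/\rho)\ne0$, then $\Delta^{-1}$ would continue it analytically across that point, a contradiction.

(c) ($\Rightarrow$) For $k\ge2$, (4) gives $\|x_{\sigma_k}\|^2\le C\int_{\sigma_k-3h}^{\sigma_k}\|x\|^2$. Each instant lies in at most four of these intervals. With Lemma 1, this gives $\sum_km_k<\infty$. Hence $\rho\le1$ and $\Delta(1)H(1)=I$. Thus $f(1)\ne0$, and (b) excludes $\rho=1$.

($\Leftarrow$) By (b), $\Delta$ is invertible on a disk of radius greater than one. By (15), $\mathcal S\mathcal T^kX$ decays geometrically for every $X$. By (11), the second moments of the nodal values of $x_{\sigma_k}$ therefore decay geometrically for every $\varphi$.

Put $u_k=(\bar{\mathrm E}_i\|x_{\sigma_k}\|^2)^{1/2}$. From (14), for some $\lambda<1$,

$$u_k\le C\lambda^k+\frac{ah\sqrt\beta}{2J}\,u_{k-1}\le C\lambda^k+\tfrac18u_{k-1}.$$

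Hence $\sum u_k^2<\infty$. Lemma 4 gives $\bar{\mathrm E}_i\int_{\sigma_k}^{\sigma_{k+1}}\|x\|^2\le Cu_k^2$. Summing over $k$ and using Lemma 1 proves stability. ∎

### D. A Stability Criterion of Fixed Size

By Lemma 5, stability means that $f>0$ on $[0,1]$. Near the stability boundary $f(1)$ is small, so a uniform approximation of $f$ cannot be expected to settle the question. For a stable system, however, $f(1-y)$ is bounded below by a fixed power of $y$, and a Taylor remainder at $\zeta=1$ can be made smaller than that power. Define

$$p(y)=\sum_{k=0}^{8\nu}\frac{(-1)^kf^{(k)}(1)}{k!}\,y^k-\frac12\Big(\frac y6\Big)^{2\nu},\qquad Z_k(y)=(1,y,\dots,y^k)^T .$$

**Theorem 2.** In either setting of Section III-C, the following are equivalent.

1. System (1) is stochastically stable.
2. $p(y)>0$ for all $y\in[0,1]$.
3. There exist matrices $U>0$ and $V>0$ such that, coefficient by coefficient,

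$$p(y)=Z_{4\nu}(y)^TUZ_{4\nu}(y)+y(1-y)\,Z_{4\nu-1}(y)^TVZ_{4\nu-1}(y). \tag{16}$$

For an FE signal, $\nu$ can be chosen to depend only on $n$, $m$ and $a(h+d)$. For an arbitrary semi-Markov signal, (1) is stochastically stable if and only if (5) holds and (16) is feasible.

*Proof.* By Lemma 5(a) and Cauchy's estimate on $|\zeta-1|=2$, we have $|f^{(k)}(1)|/k!\le2^{\nu-k}$. For $y\in[0,1]$, the Taylor remainder of $f(1-y)$ after degree $8\nu$ is thus at most $2^{-7\nu}y^{8\nu+1}$ in modulus. Since $\nu\ge2$, this is at most $\frac14(y/6)^{2\nu}$. Consequently,

$$f(1-y)-\tfrac34(y/6)^{2\nu}\le p(y)\le f(1-y)-\tfrac14(y/6)^{2\nu}. \tag{17}$$

(1 $\Rightarrow$ 2) By Lemma 5(c), $\rho\le1-\epsilon$ for some $\epsilon\in(0,1)$. By Lemma 5(b), $f$ has no zero in $|\zeta|<1+\epsilon$, and so it is positive on $[0,1]$. Lemma 7 (see Appendix) and (17) give

$$p(y)\ge\frac14\Big(\frac{y+\epsilon}6\Big)^{2\nu}>0,\qquad y\in[0,1]. \tag{18}$$

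(2 $\Rightarrow$ 1) If (1) is not stable, then $\rho\ge1$ and $f(1/\rho)=0$. At $y_0=1-1/\rho\in[0,1)$, (17) gives

$$p(y_0)\le-\tfrac14(y_0/6)^{2\nu}\le0. \tag{19}$$

(2 $\Leftrightarrow$ 3) Identity (16) implies positivity on $[0,1]$. Conversely, by the Markov–Lukács theorem [13, Sec. 1.21], every polynomial of degree at most $8\nu$ that is nonnegative on $[0,1]$ has the form (16) with $U,V\ge0$. Apply this to $p$ minus a small positive multiple of $Z_{4\nu}^TZ_{4\nu}+y(1-y)Z_{4\nu-1}^TZ_{4\nu-1}$.

The last two assertions follow from Lemma 4, (12) and Lemma 1. ∎

**Remark 2.** Theorem 2 needs no irreducibility or genericity assumption, and it remains exact on the stability boundary. In the FE setting its size does not depend on the transition rates. The size does grow exponentially with $a(h+d)$, so (8) is the natural first test in computations.

### E. Computational Complexity

Like the matrix exponentials in (8), the coefficients of $p$ must be evaluated numerically. This can be done with exponential accuracy.

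**Theorem 3.** Let the signal be FE. Suppose that $h$, all $h_l$ and all $d_i$ are integer multiples of a unit $h_*$, and put $L=(h+d)/h_*$. Suppose that $a(h+d)$ and $h\max_iv_i$ are bounded by a fixed constant.

Then the coefficients of $p$ can be computed to within $2^{-s}$ by a number of arithmetic operations polynomial in $n,m,L,s$. If $|\rho-1|\ge\epsilon$ with $0<\epsilon\le1/2$, stability can be decided by a number of arithmetic operations and comparisons polynomial in $n,m,L,\log(1/\epsilon)$, without knowing $\epsilon$.

*Proof.* Use the FE setting. Then $\beta$ and $J$ are bounded, and $\nu=O(mn^2)$.

*Step 1: approximation of $\mathcal T$.* Let $\Phi(t)$ and $\Phi_j(t)$ be the maps $\varphi\mapsto x_t$ for (1) and for subsystem $j$ alone. Put $\Psi_j(t)=\Phi_j(t)\otimes\Phi_j(t)$ and

$$Y_j(t)=\sum_i\mathrm E_i^\circ\{(\Phi(t)\otimes\Phi(t))X_i;\ \text{free in mode $j$ at time }t\}.$$

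Decomposing according to the last switching instant $u$ gives

$$Y_j(t)=e^{-v_jt}\Psi_j(t)X_j+\sum_{i\ne j}\pi_{ij}\int_0^{(t-d_j)^+}e^{-v_j(t-u-d_j)}\Psi_j(t-u)Y_i(u)\,du, \tag{20}$$

$$(\mathcal TX)_j=Y_j(h)+\sum_{i\ne j}\pi_{ij}\int_{(h-d_j)^+}^h\Psi_j(d_j)Y_i(u)\,du .$$

Replace the scalar exponentials by Taylor polynomials of degree $\ell$. Replace $\Phi_j$ by the $\ell$th Picard iterate of subsystem $j$, started from the constant extension of the initial function. Solve (20) on $[0,h]$ by $\ell$ Picard iterations. All these equations are of Volterra type, with kernel norm times interval length bounded by a constant. The resulting operator $\mathcal T_\ell$ therefore satisfies $\|\mathcal T-\mathcal T_\ell\|\le C^\ell/\ell!$.

*Step 2: exact evaluation of $\mathcal S\mathcal T_\ell^k\mathcal I$.* Every function in Step 1 depends on the differences of at most six instants: the initial instant, $u$, $t$, $t+\theta$, $t+\theta'$ and one integration variable. Cut its domain along the hyperplanes where two instants differ by a multiple of $h_*/J$. This produces $O(L^5)$ cells.

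Kernels in the range of $\mathcal I$ are polynomial on each cell. This property is preserved by linear combinations, multiplication by polynomials, identification of two instants, and shifts by $h_l$ or $d_j$. It is also preserved by integration of one instant between two others, possibly shifted. Indeed, the order of the breakpoints is constant on a cell, so the integral splits into $O(L)$ polynomial integrals with affine limits.

Each application of $\mathcal T_\ell$ raises the degree by $O(\ell^2)$, and the number of variables is fixed. So $\tilde H_k=\mathcal S\mathcal T_\ell^k\mathcal I$ is computed exactly at a cost polynomial in $n,m,L,k,\ell$. Once $C^\ell/\ell!\le1$,

$$\|\tilde H_k-H_k\|\le k(\beta+1)^kC^\ell/\ell! .$$

*Step 3: the coefficients.* Write $f=\sum f_k\zeta^k$, so that $|f_k|\le2^\nu3^{-k}$ and $f^{(j)}(1)/j!=\sum_k\binom kjf_k$. Truncating these sums at a suitable $k_0=O(\nu+s)$ causes an error below $2^{-s-1}$.

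The numbers $f_0,\dots,f_{k_0}$ follow from $H_0,\dots,H_{k_0}$ by Gaussian elimination on power series modulo $\zeta^{k_0+1}$. All pivots have constant term one, since $H_0=I$.

Suppose that $\|\tilde H_k-H_k\|\le\eta\le1$ for $k\le k_0$. On $|\zeta|\le1/(8\beta)$, both truncated matrix series lie within distance $1/2$ of $I$. On that ball, $1/\det$ is Lipschitz with constant $n_02^{n_0+1}$. By Cauchy's estimate, the error in $f_k$ is at most $n_02^{n_0+1}(8\beta)^k\eta$. Hence $\ell=O(\nu+s)$ suffices.

*Step 4: the decision.* If $\rho\le1-\epsilon$, (18) gives $\min_{[0,1]}p\ge\frac14(\epsilon/6)^{2\nu}$. If $\rho\ge1+\epsilon$, (19) gives $\min_{[0,1]}p\le-\frac14(\epsilon/12)^{2\nu}$. Double $s$ until Sturm's algorithm, applied to the computed polynomial plus and minus its error bound, determines the sign of this minimum. This happens for $s=O(\nu\log(1/\epsilon))$. ∎

## IV. Illustrative Example

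Consider two scalar subsystems that are activated alternately, with $h=1$ and $g>0$:

$$\text{Mode 1: }\dot x(t)=0,\qquad\text{Mode 2: }\dot x(t)=-g\,x(t-1).$$

Assume $\tau_1\ge1$ and $\mathrm E\tau_1<\infty$, and use the general setting. Let $\chi(t)=K_2(t+1)$, which is the solution of Mode 2 with constant initial function $1$.

The history is constant after each visit to Mode 1. Thus $(\mathcal TX)_2$ is a constant kernel, and $\mathcal TX$ depends on $X_1$ only through $X_1(0,0)$. It follows that $\mathcal T\mathcal R=0$ and

$$f(\zeta)=\det(I-\zeta H_1)=1-\zeta\,\mathrm E\{\chi(\tau_2)^2;\tau_2<1\}-\zeta^2\,\mathrm E\{\chi(\tau_2)^2;\tau_2\ge1\}.$$

Under (5), Lemma 5 shows that stability is equivalent to $\mathrm E\chi(\tau_2)^2<1$. Table I lists two cases.

**Table I. Exact stability regions**

| Case | Law of $\tau_2$ | $\mathrm E\chi(\tau_2)^2$ | Stable if and only if |
|---|---|---|---|
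| 1 | Uniform on $(0,1)$ | $1-g+g^2/3$ | $g<3$ |
| 2 | Exponential with rate $2\gamma$, where $g=\gamma e^\gamma$ | $1+\frac12(\gamma-1)e^{2\gamma}$ | $g<e$ |

Case 1 follows from $\chi(t)=1-gt$ on $[0,1]$.

In Case 2, $z(t)=e^{-\gamma t}K_2(t)$ solves $\dot z=-\gamma[z(t)+z(t-1)]$. This equation has no characteristic root in the closed right half-plane, so (5) holds. The function $M(u)=\int_0^\infty z(t)z(t+u)\,dt$ satisfies $M'(u)=-\gamma[M(u)+M(1-u)]$ on $(0,1)$, and $M'(0^+)=-\frac12$. Hence $M''=0$ on $(0,1)$ and $M(0)=(1+\gamma)/(4\gamma)$. Since $z(t)=e^{-\gamma t}$ on $[0,1]$, the entry in the table follows from $\mathrm E\chi(\tau_2)^2=2\gamma e^{2\gamma}\int_1^\infty z^2$.

If the delay were ignored, both cases would appear stable for every $g>0$. On the other hand, Mode 2 alone is unstable for $g>\pi/2$. So there is a range of gains in which switching gives stability although neither subsystem is asymptotically stable, which cannot happen for scalar systems without delay. At the thresholds $g=3$ and $g=e$, we have $p(0)=f(1)=0$, and (16) is correctly infeasible.

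## V. Conclusions

The stability criterion of [1] has been extended to retarded systems with finitely many constant delays. For fixed-plus-exponential dwell times, stochastic stability is characterized both by explicit coupled LMIs of some finite order and by one LMI of predetermined size. The second characterization covers all semi-Markov signals once the necessary condition (5) is added. It remains open whether the size can be made polynomial in $a(h+d)$, and whether similar criteria hold for neutral and singular delay systems.

## Appendix

Lemma 6 is used for Theorem 1, and Lemma 7 for Theorem 2.

**Lemma 6.** Let $z$ be absolutely continuous on $[0,T]$ and zero for $t<0$, with $z(0)$ deterministic. For $\alpha\ge0$,

$$\|G_lz\|_\alpha\le\|z\|_\alpha,\qquad\|W_lz\|_\alpha\le\frac{2h_l}{N+1}\|\dot z\|_\alpha+\sqrt{\frac{4h_l}{N+1}}\,\|z(0)\| .$$

*Proof.* The polynomial $D$ is a rescaled reverse Bessel polynomial. It is classical that its zeros lie in the open left half-plane [14, Sec. IV.4], and that $|D(\mathrm i\omega)|^2$ is a polynomial in $\omega^2$ with positive coefficients [15, Sec. 10.49]. Thus $G$ is stable with $|G(\mathrm i\omega)|=1$, which gives the first bound. Also $|D(\mathrm i\omega)|\ge D(0)=1$.

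Repeated integration by parts gives

$$D(-s)-e^{-s}D(s)=\frac{(-1)^Ns^{2N+1}}{(2N)!}\int_0^1u^N(1-u)^Ne^{-su}du .$$

Therefore

$$|e^{-\mathrm i\omega}-G(\mathrm i\omega)|\le\frac{(N!)^2|\omega|^{2N+1}}{(2N)!\,(2N+1)!}\le\Big(\frac{|\omega|}{N+1}\Big)^{2N+1}.$$

The left side is also at most $2$. So $F(s)=[e^{-h_ls}-G(h_ls)]/s$, which is bounded and analytic in the right half-plane, satisfies

$$|F(\mathrm i\omega)|\le\min\Big\{\frac{2h_l}{N+1},\frac2{|\omega|}\Big\}.$$

Its $H_\infty$ norm is at most $2h_l/(N+1)$, and its squared $H_2$ norm is at most $4h_l/(N+1)$. Now $W_lz$ is the response of $F$ to $\dot z$ plus an impulse of weight $z(0)$ at time zero. Parseval's identity and causality give the second bound on each sample path. Minkowski's inequality gives it in mean square. ∎

**Lemma 7.** Let $f$ be analytic in $|\zeta|<4$, with $f(0)=1$ and $|f|\le2^\nu$ on $|\zeta|\le3$. If $f$ has no zero in $|\zeta|<1+\epsilon$, where $0<\epsilon\le1$, then

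$$|f(1-y)|\ge\Big(\frac{y+\epsilon}6\Big)^{2\nu},\qquad y\in[0,1].$$

*Proof.* Let $\zeta_1,\dots,\zeta_M$ be the zeros in $|\zeta|<2$, counted with multiplicity. Jensen's formula gives $(3/2)^M\le2^\nu$, so $M\le2\nu$. Write

$$f(\zeta)=\tilde f(\zeta)\prod_{k=1}^M\frac{2(\zeta-\zeta_k)}{4-\bar\zeta_k\zeta}.$$

Each factor in the product has modulus one on $|\zeta|=2$. Hence $\tilde f$ is zero-free and bounded by $2^\nu$ in $|\zeta|<2$, and $|\tilde f(0)|\ge1$.

The function $\nu-\log_2|\tilde f|$ is nonnegative and harmonic in that disk, and is at most $\nu$ at the origin. By Harnack's inequality it is at most $3\nu$ on $|\zeta|\le1$, so $|\tilde f|\ge2^{-2\nu}$ there. At $\zeta=1-y$, each factor has modulus at least $(y+\epsilon)/3$, a number less than one. Multiplying these bounds proves the lemma. ∎
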